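\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\noi}{\noindent}
\newcommand{\head}[1]{\vspace{0.2cm}\noi{\bf #1}}
\def\qed{\hfill\vrule height6pt width6pt depth0pt}

\title{$k$th price auctions and iterated averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
\noi This paper gives a short, self-contained proof of the theorem of Nawar and Sen (2018) on $k$th price auctions with $n\geq k\geq 3$ risk neutral bidders whose independent values follow the triangle distribution. Given the highest rival value, the expected price is obtained by averaging the bid function $k-2$ times. Undoing the averages one by one yields the symmetric, increasing equilibrium and its uniqueness (apart from the bid at the highest possible value). The binomial series then gives the formula in Catalan numbers, and elementary estimates of a product give the bounds on bids for $n+4>2k$. In that range the constant $7/8$ of the upper bound is lowered to $2(\sqrt2-1)$, which is best possible.

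\head{Keywords:} $k$th price auction; triangle distribution; order statistics; Catalan numbers

\newpage

\begin{quote}
\small ``One must always invert''\\
---attributed to C.~G.~J. Jacobi
\end{quote}

\section{Introduction}

A $k$th price auction awards an object to whoever bids the most, at a price equal to the bid ranked $k$th from the top. Nawar and Sen (2018, Theorem 1) solved this auction for $n\geq k\geq3$ risk neutral bidders with independent values drawn from the triangle distribution $F(x)=ax^2/2$. They expressed its unique symmetric, increasing equilibrium as an alternating sum involving Catalan numbers, and they bounded the bids when $n+4>2k$. This paper gives a simpler proof of both parts of their theorem.\footnote{For earlier work on these auctions, see Kagel and Levin (1993), Monderer and Tennenholtz (2000) and Wolfstetter (2001). Unless strategies are required to be continuous, any statement of uniqueness must leave aside the bid at the highest possible value; see Remark 1.}

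The original proof starts from revenue equivalence and reaches the Catalan sum by induction on $k$. It then controls the sum with an integral representation of Catalan numbers and three combinatorial identities, including those of Jensen and Hagen--Rothe.

The closest work to ours, and the simplest earlier derivation of the equilibrium that we know, is by Mihelich and Shu (2018, 2019). They start from the integral equation of Monderer and Tennenholtz (2000), which rests on the density of the order statistic that sets the price. They pass to quantiles, evaluate a beta integral and differentiate an integral with a variable kernel $k-2$ times. Their method covers general distributions. For power distributions it gives the slope of the bid function as a ratio of gamma functions, so the product (\ref{c}) below is a special case of their formula (2018, Example 3.4; 2019, Theorem 5.2). They do not treat the bounds.

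Our approach is to move down the rival values one rank at a time. Each value is the maximum of those not yet passed, so the only distribution we need is that of a maximum. Each move averages the bid function, and undoing one average multiplies the slope of a linear function by a factor $1+1/(2j)$. This single computation gives existence, uniqueness and the slope together (Proposition 1, Section 3.1). It plays the role of one differentiation in the earlier proofs, but it needs no formula for the density of the price, no beta integral and no differentiation under the integral sign. Nor do we import a characterization of equilibrium. The Catalan numbers are, up to signs and powers of $2$, the coefficients of $\sqrt{1+s}$ (Section 3.2). The upper bound for $n+4>2k$ follows by squaring the slope and telescoping, which also gives the best constant (Theorem 1 and Remark 2, Section 3.3).

Section 2 sets up the model and Section 3 proves the theorem. A standard fact on order statistics is proved in the Appendix.

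\section{The framework}

There are $n$ risk neutral bidders in a $k$th price auction, where $n\geq k\geq3$. Their private values are independent, with distribution function $F(x)=ax^2/2$ and density $f(x)=ax$ on $[0,\omega]$, where $a=2/\omega^2$. A strategy is a function $\beta:[0,\omega]\to\mathbb{R}_+$, and {\it increasing} means strictly increasing. An increasing $\beta$ is a {\it symmetric, increasing equilibrium} if, for every $x$, the bid $\beta(x)$ maximizes the expected payoff of a bidder with value $x$ whose rivals use $\beta$. We do not assume that $\beta$ is continuous. Against an increasing strategy, any bid ties with probability zero.

Fix a bidder, and let $Y_1>\cdots>Y_{n-1}$ be the values of its rivals. The density $g=(n-1)F^{n-2}f$ of $Y_1$ is continuous and positive on $(0,\omega)$.

The maximum of $j$ independent values, each conditioned to lie below $y$, has distribution function $(u/y)^{2j}$ for $0\leq u\leq y$. For $j\geq 1$ and a bounded Borel function $h$ on $(0,\omega)$, denote the average of $h$ under this distribution by
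\begin{equation}\label{A}
A_jh(y):=\frac{2j}{y^{2j}}\int_0^y h(u)\,u^{2j-1}\,\mathrm{d}u,\qquad 0<y<\omega .
\end{equation}
The function $A_jh$ is bounded and continuous. The next lemma is the classical Markov property of order statistics (see David and Nagaraja, 2003, Chapter 2).

\head{Lemma 1} {\it For $i=1,\ldots,n-2$ and every bounded Borel function $h$,}
$$E\big(h(Y_{i+1})\mid Y_1,\ldots,Y_i\big)=A_{n-1-i}h(Y_i).$$

\head{Proof} This is proved in the Appendix. \qed

\section{Equilibrium for the triangle distribution}

Suppose the rivals use an increasing strategy $\beta$, which is bounded since $0\leq\beta\leq\beta(\omega)$. If our bidder wins, it pays $\beta(Y_{k-1})$. Applying Lemma 1 for $i=k-2,\ldots,1$ in turn gives
\begin{equation}\label{P}
E\big(\beta(Y_{k-1})\mid Y_1\big)=P(Y_1),\quad\mbox{where }P:=A_{n-2}\cdots A_{n-k+1}\beta .
\end{equation}
There are $k-2\geq1$ averages here, so $P$ is continuous. A bidder with value $x$ whose bid wins exactly when $Y_1<z$ therefore has expected payoff
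\begin{equation}\label{pi}
\pi(z,x)=\int_0^z\big[x-P(y)\big]g(y)\,\mathrm{d}y .
\end{equation}

\subsection{Bid function as a product}

We first undo a single average.

\head{Lemma 2} {\it Let $h$ be a bounded function on $(0,\omega)$ that is continuous or increasing, let $j\geq1$, and let $\alpha$ be a constant. Then $A_jh(y)=\alpha y$ on $(0,\omega)$ if and only if $h(y)=\big(1+\frac1{2j}\big)\alpha y$ on $(0,\omega)$.}

\head{Proof} By (\ref{A}), the first condition says that
$$2j\int_0^y h(u)\,u^{2j-1}\,\mathrm{d}u=\alpha y^{2j+1}\quad\mbox{for all }y\in(0,\omega).$$
The stated linear function satisfies this. Conversely, differentiating gives $h(y)=(1+\frac1{2j})\alpha y$ wherever $h$ is continuous. If $h$ is increasing, such points are dense, and approaching any $y\in(0,\omega)$ through them from both sides gives the equality at $y$. \qed

\vspace{0.2cm} Now define
\begin{equation}\label{c}
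c:=\prod_{j=n-k+1}^{n-2}\Big(1+\frac1{2j}\Big).
\end{equation}

\head{Proposition 1} {\it The strategy $x\mapsto cx$ is a symmetric, increasing equilibrium, and every symmetric, increasing equilibrium agrees with it on $[0,\omega)$.}

\head{Proof} Let the rivals use $\beta(x)=cx$, which is increasing because $c>0$. By Lemma 2, each average in (\ref{P}) removes one factor of (\ref{c}), so $P(y)=y$. Any bid $b\geq0$ wins exactly when $Y_1<z:=\min\{b/c,\omega\}$, and by (\ref{pi}) it earns $\int_0^z(x-y)g(y)\,\mathrm{d}y$. The integrand is positive for $0<y<x$ and negative for $y>x$, so the payoff is largest at $z=x$. Hence the bid $cx$ is optimal.\footnote{This is the familiar argument for the second price auction of Vickrey (1961); see also Krishna (2002). The condition $P(y)=y$ is the integral equation of Monderer and Tennenholtz (2000), written as a conditional expectation.}

Conversely, let $\beta$ be a symmetric, increasing equilibrium and let $x\in(0,\omega)$. The bid $\beta(z)$ earns $\pi(z,x)$, so $\pi(\cdot,x)$ has a maximum at $z=x$. Its derivative there is $[x-P(x)]g(x)$, and so $P(x)=x$. Now remove the averages in (\ref{P}) by applying Lemma 2 for $j=n-2,\ldots,n-k+1$. The lemma applies at each step, because the function being averaged is either an average, hence continuous, or the increasing function $\beta$. We obtain $\beta(x)=cx$ on $(0,\omega)$. Finally, $0\leq\beta(0)\leq cx$ for all $x\in(0,\omega)$, so $\beta(0)=0$. \qed

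\head{Remark 1} The point $\omega$ cannot be included without a convention such as continuity. Raising the bid at $\omega$ above $c\omega$ changes nobody's expected payoff, since a bidder with that value already wins with probability one, and a rival has that value with probability zero. Uniqueness in Nawar and Sen (2018) must be read in the same way.

\subsection{The product in terms of Catalan numbers}

Put $m:=n-2$ and $r:=k-2$, so that $1\leq r\leq m$. For real $p$, write ${p\choose i}=p(p-1)\cdots(p-i+1)/i!$. The factors of (\ref{c}) are $(j+\frac12)/j$ for $j=m-r+1,\ldots,m$, and hence
$$c={m+\frac12\choose r}\Big/{m\choose r}.$$
The Catalan numbers $C_\ell=(2\ell)!/[\ell!\,(\ell+1)!]$, $\ell\geq0$, satisfy
$${\frac12\choose \ell+1}=(-1)^\ell\,\frac{1\cdot3\cdots(2\ell-1)}{2^{\ell+1}(\ell+1)!}=(-1)^\ell\frac{C_\ell}{2^{2\ell+1}} .$$
Comparing coefficients of $s^r$ in $(1+s)^{m+1/2}=(1+s)^m(1+s)^{1/2}$ and dividing by ${m\choose r}$, we get\footnote{This is the Chu--Vandermonde convolution. For the triangle distribution, the Leibniz expansion in Remark 3.1 of Mihelich and Shu (2019) amounts to the same identity.}
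\begin{equation}\label{cat}
c=1+\frac1{{m\choose r}}\sum_{\ell=0}^{r-1}(-1)^\ell{m\choose r-1-\ell}\frac{C_\ell}{2^{2\ell+1}} .
\end{equation}

\subsection{The equilibrium and its bounds}

The following is Theorem 1 of Nawar and Sen (2018), with the additional upper bound involving $\lambda:=2(\sqrt2-1)=0.828\ldots<7/8$.

\head{Theorem 1} {\it Let $n\geq k\geq3$. In a $k$th price auction, let $n$ risk neutral bidders have independent values with distribution function $F(x)=ax^2/2$ on $[0,\omega]$, where $a>0$. Define
$$\beta_k(x):=x+\frac{x}{{n-2\choose k-2}}\sum_{\ell=0}^{k-3}(-1)^\ell{n-2\choose k-3-\ell}\frac{C_\ell}{2^{2\ell+1}} .$$}
\begin{enumerate}[(i)]
\item {\it The strategy $\beta_k$ is a symmetric, increasing equilibrium. It is unique: every such equilibrium equals $\beta_k$ on $[0,\omega)$, and also at $\omega$ if it is continuous there.}
\item {\it If $n+4>2k$, then for all $x\in[0,\omega]$,}
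$$x+\frac{k-2}{2(n-2)}\,x\;\leq\;\beta_k(x)\;\leq\;x+\lambda\,\frac{k-2}{n-2}\,x\;\leq\;x+\frac{7(k-2)}{8(n-2)}\,x .$$
\end{enumerate}

\noi{\bf Proof} (i) By (\ref{cat}) we have $\beta_k(x)=cx$, so this follows from Proposition 1.

\vspace{0.2cm}
(ii) Let $t:=r/m$. We must show that $1+t/2\leq c\leq1+\lambda t$. Each of the $r$ factors of $c$ is at least $1+\frac1{2m}$, so $c\geq(1+\frac1{2m})^r\geq1+t/2$.

For the upper bound, the inequality $\frac{2j+1}{2j}\leq\frac{2j}{2j-1}$ gives a telescoping product, as in the classical estimates of Wallis's product:
\begin{equation}\label{tel}
c^2\leq\prod_{j=m-r+1}^{m}\frac{2j+1}{2j-1}=1+\frac{2r}{2(m-r)+1} .
\end{equation}
The line $1+\lambda t$ meets both of the curves $1/\sqrt{1-t}$ and $\sqrt{1+2t}$ at $t=0$ and at $t=1/2$. The first curve is convex, so it lies below the line between these points. The second is concave, so it lies below the line beyond them.

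If $t\leq1/2$, we use that the last denominator in (\ref{tel}) exceeds $2(m-r)>0$. This gives
$$c\leq1/\sqrt{1-t}\leq1+\lambda t.$$
If $t>1/2$, we use the hypothesis $n+4>2k$. It says that $m\geq2r-1$, so the same denominator is at least $m$. This gives
$$c\leq\sqrt{1+2t}\leq1+\lambda t,$$
and the upper bound holds in both cases. \qed

\head{Remark 2} Neither $1/2$ nor $\lambda$ can be improved as a constant valid for all $n\geq k\geq3$ with $n+4>2k$. The lower bound is an equality for $k=3$. For the upper bound take $n=2k-3$, that is, $m=2r-1$. Since $(1+\frac1{2j})^2\geq\frac{j+1}{j}$, we have $c^2\geq\prod_{j=r}^{2r-1}\frac{j+1}{j}=2$. Hence $(c-1)/t\geq(\sqrt2-1)(2-1/r)$, which tends to $\lambda$ as $r\to\infty$.

\section*{Appendix}

\noi{\bf Proof of Lemma 1} The vector $(Y_1,\ldots,Y_{n-1})$ has density $(n-1)!\,f(y_1)\cdots f(y_{n-1})$ on the set $\omega>y_1>\cdots>y_{n-1}>0$. Fix $y_1,\ldots,y_i$ and let $j=n-1-i$. The conditional density of the other $j$ coordinates is proportional to $f(y_{i+1})\cdots f(y_{n-1})$ on the set $y_i>y_{i+1}>\cdots>y_{n-1}>0$. They are therefore distributed as $j$ independent values, each conditioned to lie below $y_i$, listed in decreasing order. Their maximum $Y_{i+1}$ has conditional distribution function $[F(u)/F(y_i)]^j=(u/y_i)^{2j}$ on $[0,y_i]$. By (\ref{A}), the conditional mean of $h(Y_{i+1})$ is $A_jh(y_i)$. \qed

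\section*{References}

\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item David, H.~A. and Nagaraja, H.~N. (2003). {\it Order Statistics}, 3rd edition. Wiley.
\item Kagel, J.~H. and Levin, D. (1993). Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. {\it Economic Journal} 103, 868--879.
\item Krishna, V. (2002). {\it Auction Theory}. Academic Press.
\item Mihelich, M. and Shu, Y. (2018). $k$-price auctions and combination auctions. arXiv:1810.03494.
\item Mihelich, M. and Shu, Y. (2019). Analytical solution of $k$th price auction. arXiv:1911.04865.
\item Monderer, D. and Tennenholtz, M. (2000). $k$-price auctions. {\it Games and Economic Behavior} 31, 220--244.
\item Nawar, A.-H. and Sen, D. (2018). $k$th price auctions and Catalan numbers. {\it Economics Letters} 172, 69--73. arXiv:1808.05996.
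\item Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. {\it Journal of Finance} 16, 8--37.
\item Wolfstetter, E. (2001). Third- and higher-price auctions. In S. Berninghaus and M. Braulke (eds.), {\it Beitr\"age zur Mikro- und zur Makro\"okonomik}, 495--503. Springer.
\end{list}

\end{document}
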